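# The smallest norm of an averaging projection in the space $BV(\mathbb R^d)$

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks by how much the variation of a function on $\mathbb R^d$, $d\ge 2$, must grow when the function is replaced by its mean values over the cells of a fixed partition. For disjoint sets $K_j$ put

$$Pf(x)=\begin{cases} f_{K_j}=\frac1{|K_j|}\int_{K_j}f & \text{if } x\in K_j\\ f(x)&\text{if } x\notin\bigcup_jK_j.\end{cases}\tag{1}$$

Wojtaszczyk [18, Theorem 7] proved that $P$ is bounded in $BV(\mathbb R^d)$ when the $K_j$ satisfy a uniform condition on relative perimeters. He deduced the stability of Haar thresholding, known earlier for $d=2$ from [8]. The constants are not specified there. We want to know which partition gives the smallest norm, and how small this norm is. As in [18], gradients are measured in the Euclidean norm. (For the $\ell_1$ norm, rectangular grids do not increase the variation, cf. [13].)

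Let $b_d$ be the infimum of $\|P\|$ over all partitions of $\mathbb R^d$ into measurable cells with uniformly bounded diameters. The grid of cubes has norm $\sqrt d$. The answer is governed by a smaller number,

$$\lambda_d=d\int_{S^{d-1}}|\theta_1|\,d\theta=\frac{d\,\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d+1}2)}=\sqrt{\frac{2d}\pi}+O(d^{-1/2}),\tag{2}$$

which is the projection constant of $\ell_2^d$ (cf. [11]). Our main result, Theorem 5, says that

$$\lambda_d\le b_d\le\lambda_d+\frac C{\sqrt d}$$

with an absolute constant $C$. In high dimension the upper bound holds for the Voronoi tilings of most lattices, while no Voronoi tiling of a lattice is worse than the cubes. The upper bound rests on two things:

1. An exact formula for the norm of $P$ when the cells are lattice translates of a convex polytope (Theorem 3).
2. An equidistribution property of the facet normals of the Voronoi cell of a random lattice, strong enough to control all directions at once. We derive it from Klartag's Poisson approximation [14].

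We do not find the exact value of $b_d$ in any fixed dimension. In the plane we get $4/\pi\le b_2\le 4/3$, and regular hexagons are optimal among lattice tilings by convex polygons.

Two related constants are found exactly for every $d\ge2$. If one asks only that $\limsup_n|P_nf|_{BV}\le C|f|_{BV}$ for each $f$ along partitions whose mesh tends to zero, as at the end of Section 5 of [18], then the infimum of possible $C$ is $\lambda_d$ (Theorems 2 and 6). If one asks for a bound valid for all disjoint families of homothetic copies of one convex body, then the best body is the ball and the constant is $d/\lambda_d$ (Theorem 7).

The closest earlier result known to us is that of Edelsbrunner and Nikitenko [10], who obtained $\lambda_d$ as the mean distortion of the length of Voronoi paths. That is an average over the positions of one curve, whereas $\|P\|$ is a supremum over all functions, including those adapted to the partition. That piecewise constant functions on standard meshes cannot recover the variation is known (see [5]). For vector valued maps the rank one structure of jumps is a known obstruction of the same kind (cf. [4], [15]), and our lower bound applies this obstruction to the map which sends a point to the centroid of its cell.

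## 2 Notation and basic facts

We use [3] as a general reference. For $f\in BV=BV(\mathbb R^d)\subset L_1(\mathbb R^d)$ we write the gradient as $Df=\nu\mu$, where $\mu=|Df|$ and $|\nu|=1$. We put $|f|_{BV}=\mu(\mathbb R^d)$ and $\|P\|=\sup|Pf|_{BV}/|f|_{BV}$, possibly infinite. The semi-norm is lower semicontinuous under convergence in $L_1$, and

$$\int|f(x+k)-f(x)|\,dx\le\int|\langle\nu,k\rangle|\,d\mu\qquad(k\in\mathbb R^d).\tag{3}$$

By $\mathcal H$ we denote the $(d-1)$-dimensional Hausdorff measure, by $\omega_d$ the volume of the unit ball, and by $d\theta$ the normalized measure on $S^{d-1}$. Note that $\lambda_d=2\omega_{d-1}/\omega_d$ and $\lambda_d\le\sqrt d$.

A *partition* is a countable family of disjoint measurable sets of positive measure which cover $\mathbb R^d$ up to a null set. Its *mesh* is the supremum of their diameters. If $P$ is the projection of a partition, then $P_h$ is the projection of the same partition dilated by $h>0$. Clearly $\|P_h\|=\|P\|$.

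We need Alberti's rank one theorem.

**Theorem 1** ([1]). *If $c\in BV(\Omega,\mathbb R^d)$, then the singular part of $Dc$ has the form $a(x)\otimes b(x)\,|D^sc|$ with unit vectors $a(x)$ and $b(x)$.*

If $c$ takes only countably many values, then $Dc$ is singular, because the approximate differential vanishes a.e. on each level set.

For a bounded open convex set $K$ let $T(K)$ be the best constant in

$$\int_{\partial K}|f-f_K|\,d\mathcal H\le T(K)\int_K|\nabla f|\tag{4}$$

for smooth $f$. It is finite by the trace and Poincaré inequalities, and it is invariant under similarities. The next lemma is a form of the argument of [18, Proposition 8].

**Lemma 1.** *Let $K_j$ be disjoint similar copies of $K$ with outer normals $n_j$, and let $P$ be given by (1). For smooth $f\in W^{1,1}(\mathbb R^d)$ we have*

$$D(Pf)=\mathbf 1_{\mathbb R^d\setminus\bigcup K_j}\nabla f\,dx+\sum_j(f-f_{K_j})\,n_j\,\mathcal H|_{\partial K_j}.\tag{5}$$

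*Moreover $\|P\|\le\max(1,T(K))$.*

*Proof.* Differentiate $Pf=f+\sum_j(f_{K_j}-f)\mathbf 1_{K_j}$ term by term. By (4) the resulting series of measures converges absolutely. This gives (5) and the estimate for smooth $f$. For general $f$ we mollify and use semicontinuity, since $P$ is continuous in $L_1$. □

## 3 The lower estimate

**Theorem 2.** *Let $P_n$ be the projections of partitions whose meshes tend to zero. If $\limsup_n|P_nf|_{BV}\le C|f|_{BV}$ for all compactly supported Lipschitz functions $f$, then $C\ge\lambda_d$. In particular $\|P\|\ge\lambda_d$ for every partition of finite mesh.*

*Proof.* Fix $0<\epsilon<1$ and an integer $m\ge2$. By (2) and compactness there are unit vectors $\xi_1,\dots,\xi_M$ such that

$$\frac dM\sum_i|\langle\xi_i,a\rangle|\ge\lambda_d-\epsilon\qquad\text{for all }a\in S^{d-1}.\tag{6}$$

Let $B_R$ be the open ball of radius $R$ about $0$. Let $\chi$ be the 1-Lipschitz function equal to $1$ on $B_R$ and to $0$ outside $B_{R+1}$. Put $s(t)=\operatorname{dist}(t,2\mathbb Z)$ and

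$$f_{ij}(x)=\chi(x)\,s\big(\langle\xi_i,x\rangle-j/m\big),\qquad j=0,\dots,m-1.$$

We take $R$ so large that $|f_{ij}|_{BV}\le(1+\epsilon)|B|$, where $B=B_{R-1}$. The open sets

$$G_{ij}=\big\{x\in B:\operatorname{dist}(\langle\xi_i,x\rangle-j/m,\ \mathbb Z)>\tfrac1{3m}\big\}$$

cover each point of $B$ at least $m-1$ times, for each fixed $i$.

Let $c_n(x)$ be the centroid of the cell of the $n$-th partition containing $x$. Take $n$ so large that the mesh is less than $1/(3m)$ and all $|P_nf_{ij}|_{BV}$ are finite. On all cells which meet a given component of $G_{ij}$, the function $f_{ij}$ is one and the same affine function, with gradient $\pm\xi_i$. So on this component $P_nf_{ij}=\pm\langle\xi_i,c_n\rangle+\text{const}$. Hence

$$(m-1)\,|D\langle\xi_i,c_n\rangle|(B)\le\sum_j|P_nf_{ij}|_{BV}.\tag{7}$$

The $\xi_i$ span $\mathbb R^d$, so $c_n\in BV(B,\mathbb R^d)$. Since $c_n$ takes countably many values, Theorem 1 gives $Dc_n=a\otimes b\,|Dc_n|$. Thus

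$$|D\langle\xi,c_n\rangle|=|\langle\xi,a\rangle|\,|Dc_n|\qquad\text{and}\qquad|\operatorname{div}c_n|\le|Dc_n|.$$

From (6) and (7) we get

$$(m-1)(\lambda_d-\epsilon)\,|\operatorname{div}c_n|(B)\le\frac dM\sum_{i,j}|P_nf_{ij}|_{BV}.$$

Since $c_n(x)\to x$ uniformly, $\liminf|\operatorname{div}c_n|(B)\ge d|B|$. Therefore $(m-1)(\lambda_d-\epsilon)\le mC(1+\epsilon)$, and $C\ge\lambda_d$ follows. For the last claim take $P_n=P_{1/n}$. □

REMARK: Some restriction on the cells is necessary. The partition into a ball and concentric shells has norm one. Indeed, averaging over rotations does not increase the variation, so by the co-area formula it suffices to test $f=\mathbf 1_{B_r}$. If $r$ lies between consecutive radii $\alpha<\beta$ and $r^d=t\alpha^d+(1-t)\beta^d$, then $Pf=t\mathbf 1_{B_\alpha}+(1-t)\mathbf 1_{B_\beta}$. By concavity $t\alpha^{d-1}+(1-t)\beta^{d-1}\le r^{d-1}$.

## 4 Lattice tilings

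Let $K$ be a convex polytope whose translates by a lattice $L$ tile $\mathbb R^d$. For $k\in L\setminus\{0\}$ put $F_k=\partial K\cap\partial(K+k)$ and $w_k=\mathcal H(F_k)$. Only finitely many $w_k$ are non-zero, and $w_{-k}=w_k$. Define

$$N(\xi)=\frac1{2|K|}\sum_kw_k|\langle\xi,k\rangle|.\tag{8}$$

**Theorem 3.** *The projection of this tiling has norm $\|P\|=\max_{|\xi|=1}N(\xi)$.*

*Proof.* We have

$$|Pf|_{BV}=\frac12\sum_kw_k\sum_{z\in L}|f_{K+z+k}-f_{K+z}|.\tag{9}$$

The inner sum is at most $|K|^{-1}\int|f(x+k)-f(x)|\,dx$. So (3) gives $|Pf|_{BV}\le\int N(\nu)\,d\mu$, which is the upper estimate.

Now let $f\in C_c^\infty$. The mean values of $f$ over $h(K+z+k)$ and over $h(K+z)$ differ by $h\langle\nabla f(hz),k\rangle+O(h^2)$. Hence formula (9) for the dilated tiling is a Riemann sum up to an error $O(h)$, and

$$\lim_{h\to0}|P_hf|_{BV}=\int N(\nabla f)\,dx.$$

Given a unit vector $\xi$, take $f(x)=\varphi(\langle\xi,x\rangle)\chi(\epsilon x')$, where $x'$ is the projection of $x$ onto $\xi^\perp$ and $\varphi,\chi$ are non-zero test functions. As $\epsilon\to0$ the ratio $\int N(\nabla f)/\int|\nabla f|$ tends to $N(\xi)$. □

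If $w_k>0$, let $n_k$ be the outer normal of $K$ on $F_k$. The divergence theorem gives $\int_{\partial K}x\otimes n\,d\mathcal H=|K|I$. Since $F_{-k}=F_k-k$ and $n_{-k}=-n_k$, this reads

$$\frac1{2|K|}\sum_kw_k\,k\otimes n_k=I.\tag{10}$$

Suppose that $K$ is the Voronoi cell of $L$, i.e. the set of points for which $0$ is a nearest point of $L$. Then $n_k=k/|k|$, and the cone over $F_k$ with vertex $0$ has volume $w_k|k|/(2d)$. So

$$\sigma_L=\sum_k\frac{w_k|k|}{2d|K|}\,\delta_{k/|k|}$$

is a probability measure on $S^{d-1}$.

**Corollary 2.** *The projection $P_L$ of the Voronoi tiling of a lattice $L$ satisfies*

$$\|P_L\|=d\max_{|\xi|=1}\int|\langle\xi,u\rangle|\,d\sigma_L(u)\le\sqrt d.\tag{11}$$

*For $L=\mathbb Z^d$ the norm equals $\sqrt d$.*

*Proof.* The formula is Theorem 3. By (10) we have $\int\langle\xi,u\rangle^2d\sigma_L=1/d$, so the estimate is the Cauchy–Schwarz inequality. For $\mathbb Z^d$ we have $N(\xi)=\sum_i|\xi_i|$. □

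**Corollary 3.** *If $L$ is an irreducible root lattice of rank $d$ with Coxeter number $h$, then*

$$\|P_L\|=\sqrt{\frac{2d(h+1)}{3h}}.$$

*Proof.* The facets of the Voronoi cell correspond to the $dh$ roots $\alpha$, $|\alpha|^2=2$, and the Weyl group permutes them transitively (see [9, Chapter 21]). So $\sigma_L$ is uniform on the normalized roots. Let $\rho$ be half the sum of the positive roots. In the fundamental chamber $\sum_\alpha|\langle\xi,\alpha\rangle|=4\langle\xi,\rho\rangle$, so $\|P_L\|=2\sqrt2\,|\rho|/h$. It remains to use the Freudenthal–de Vries formula $|\rho|^2=dh(h+1)/12$. □

This gives $4/3$ for regular hexagons, against $\lambda_2=4/\pi$. For $E_8$ it gives $2.347\ldots$, against $\lambda_8=2.328\ldots$ and $2.828\ldots$ for cubes. So this tiling is within one percent of the best among all partitions of $\mathbb R^8$ of finite mesh.

**Proposition 4.** *Every lattice tiling of the plane by a convex polygon has $\|P\|\ge4/3$.*

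*Proof.* By Euler's formula on the torus $\mathbb R^2/L$, there are at most three pairs $\pm k$ with $w_k>0$. Choose one $k$ from each pair and put $y_k=w_kk/|K|$. Taking the trace in (10) we get $\sum|y_k|\ge2$. Now $N$ is the support function of the polygon $\sum[-y_k,y_k]$, which has at most six sides and perimeter $4\sum|y_k|\ge8$. This polygon lies in the disc of radius $\|P\|$, so its perimeter is at most $6\|P\|$. □

We do not know whether hexagons are optimal among all planar partitions of finite mesh.

## 5 Random lattices

In this section $L$ is a lattice of covolume one, chosen according to the invariant probability measure. The letters $c,C$ denote positive absolute constants which may change from line to line. By Siegel's mean value theorem [17], a Borel set $Z$ with $0\notin Z$ meets $L$ with probability at most $|Z|$. We will also use the following theorem of Klartag, which continues work of Schmidt [16] and Kim [12].

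**Theorem 4** ([14]). *There are absolute constants $c_0,c,C>0$ with the following property. Let $S\subset\mathbb R^d$ be a Borel set with $S\cap(-S)=\emptyset$ and $|S|\le c_0d$. Then the total variation distance between the law of $L\cap S$ and the Poisson process of intensity one in $S$ is at most $Ce^{-cd}$.*

We can now state the main result.

**Theorem 5.** *There are absolute constants $c,C>0$ such that for every $d\ge2$, with probability at least $1-Ce^{-cd}$,*

$$\lambda_d\le\|P_L\|\le\lambda_d+Cd^{-1/2}.$$

*Moreover $\lambda_d\le b_d\le\lambda_d+Cd^{-1/2}$ for every $d\ge2$.*

The mean over $\xi$ of the integral in (11) equals $\lambda_d/d$ for every lattice, so the problem is to control the maximum. The probabilities in Theorem 4 are not small enough for a union bound over a net of directions. Instead we majorize $|t|$ by a polynomial and estimate whole moment tensors of $\sigma_L$. For this it is essential that the next estimate does not depend on the dimension of the target space.

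**Proposition 5.** *Let $g$ be a Borel map from $S^{d-1}$ into the unit ball of a finite dimensional Hilbert space. Then*

$$\mathbb E\,\Big\|\int g\,d\sigma_L-\int g\,d\theta\Big\|\le Ce^{-cd}.$$

*Proof.* For $\theta\in S^{d-1}$ and $v>0$ let $B_\theta(v)$ be the open ball of volume $v$ which has its center on the ray $\mathbb R_+\theta$ and has $0$ on its boundary. These balls increase with $v$, and $B_{-\theta}(v)=-B_\theta(v)$ is disjoint from $B_\theta(v)$.

Let $Y$ be either the lattice $L$ or a Poisson process of intensity one. Put

$$v_\theta=\sup\{v:Y\cap B_\theta(v)=\emptyset\}.$$

Outside a null set of pairs $(Y,\theta)$ there is exactly one non-zero point $k\in Y$ on $\partial B_\theta(v_\theta)$, and we put $u_\theta=k/|k|$.

A point $t\theta$ belongs to the Voronoi cell of $L$ exactly when the open ball with center $t\theta$ and radius $t$ misses $L$. So the ray $\mathbb R_+\theta$ leaves the cell through the facet with normal $u_\theta$, at the distance $t$ given by $\omega_dt^d=v_\theta$. Computing the volumes of the cones in polar coordinates we get

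$$\int g\,d\sigma_L=\int v_\theta\,g(u_\theta)\,d\theta.\tag{12}$$

Put $V=c_0d/2$ and

$$X_\theta=v_\theta\,\mathbf 1_{\{v_\theta<V\}}\,g(u_\theta).$$

This is a function of $Y\cap B_\theta(V)$, and $\|X_\theta\|\le V$. Let $m_\theta$ be its expectation when $Y$ is the Poisson process. In that case $v_\theta$ is a standard exponential variable. So rotation invariance gives

$$\int m_\theta\,d\theta=a\int g\,d\theta,\qquad a=\int_0^Vve^{-v}dv=1-(1+V)e^{-V}.\tag{13}$$

Suppose that $|\langle\theta,\theta'\rangle|\le\frac12$, and write $A=B_\theta(V)$, $A'=B_{\theta'}(V)$. The centers of $A'$ and $\pm A$ are at least one radius apart. Hence each of the sets $A'\cap(\pm A)$ lies in a ball whose radius is $\sqrt3/2$ times that of $A$. Thus $Z=A'\cap(A\cup-A)$ satisfies

$$|Z|\le2V(3/4)^{d/2}.$$

The set $S=A\cup(A'\setminus Z)$ is disjoint from $-S$ and has volume at most $c_0d$, so Theorem 4 applies to it. Both $L$ and a Poisson process meet $Z$ with probability at most $|Z|$. It follows that the law of the pair $(L\cap A,L\cap A')$ is within $Ce^{-cd}$, in total variation, of the law of two independent Poisson processes in $A$ and $A'$. Therefore, for $Y=L$,

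$$\big|\mathbb E\langle X_\theta-m_\theta,X_{\theta'}-m_{\theta'}\rangle\big|\le CV^2e^{-cd}.$$

The remaining pairs $(\theta,\theta')$ have measure at most $2e^{-d/8}$, and for them we use the bound $4V^2$. Integrating over all pairs and using (13) we obtain

$$\mathbb E\,\Big\|\int X_\theta\,d\theta-a\int g\,d\theta\Big\|^2\le Ce^{-cd}.\tag{14}$$

It remains to remove the truncation. By (12) and since $\sigma_L$ is a probability measure,

$$\Big\|\int g\,d\sigma_L-\int X_\theta\,d\theta\Big\|\le1-\int v_\theta\mathbf 1_{\{v_\theta<V\}}\,d\theta.$$

By (14) for $g\equiv1$, the right hand side has expectation at most $1-a+Ce^{-cd}$. Since $1-a\le Ce^{-cd}$, the proof is complete. □

The next lemma is a case of classical one-sided approximation in the mean. We include a proof, using the Fejér–Korovkin kernel.

**Lemma 6.** *For each $n\ge1$ there is a polynomial $p(t)=\sum_{l=0}^na_lt^l$ such that $p(t)\ge|t|$ on $[-1,1]$, $\sum|a_l|\le6\cdot3^n$, and*

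$$\int_{-1}^1\frac{p(t)-|t|}{\sqrt{1-t^2}}\,dt\le\frac{2\pi^2}{(n+2)^2}.$$

*Proof.* Let $J(s)$ be the multiple of $\big|\sum_{l=0}^n\sin\frac{(l+1)\pi}{n+2}\,e^{ils}\big|^2$ with $\int_{-\pi}^\pi J=1$. It is an even non-negative trigonometric polynomial of degree $n$, and

$$\int_{-\pi}^\pi J(s)\cos s\,ds=\gamma:=\cos\tfrac\pi{n+2}\ge\tfrac12.$$

The function $F(\varphi)=|\cos\varphi|$ satisfies $F(\varphi+s)+F(\varphi-s)\ge2F(\varphi)\cos s$. Hence $J*F\ge\gamma F$. Define $p$ by $p(\cos\varphi)=\gamma^{-1}(J*F)(\varphi)$. Then $p(t)\ge|t|$, and the integral in question equals

$$(\gamma^{-1}-1)\int_0^\pi F=2(\gamma^{-1}-1)\le\frac{2\pi^2}{(n+2)^2}.$$

Since $|p|\le2$ on $[-1,1]$, the coefficients of $p$ with respect to the Chebyshev polynomials are at most $4$ in modulus. The absolute values of the coefficients of the $l$-th Chebyshev polynomial sum to at most $3^l$. This gives the bound for $\sum|a_l|$. □

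*Proof of Theorem 5.* The lower estimates are Theorem 2. For $l\ge0$ put

$$\Delta_l=\Big\|\int u^{\otimes l}\,d\sigma_L(u)-\int\theta^{\otimes l}\,d\theta\Big\|,$$

with the Hilbert norm of $(\mathbb R^d)^{\otimes l}$. Proposition 5 gives $\mathbb E\Delta_l\le Ce^{-c_1d}$, where $C$ and $c_1>0$ do not depend on $l$ or $d$. Take $p$ from Lemma 6. Pairing the tensors with $\xi^{\otimes l}$ we see that, for all unit vectors $\xi$ simultaneously,

$$\int|\langle\xi,u\rangle|\,d\sigma_L\le\int p(\langle\xi,u\rangle)\,d\sigma_L\le\int p(\theta_1)\,d\theta+\sum_{l=0}^n|a_l|\Delta_l.$$

The density of $\theta_1$ is $\kappa_d(1-t^2)^{(d-3)/2}$, where $\kappa_d=\frac{d-1}{2d}\lambda_d\le\frac12\sqrt d$. It is at most $\kappa_d(1-t^2)^{-1/2}$. So Lemma 6, (2) and (11) give

$$\|P_L\|\le\lambda_d+\frac{\pi^2d^{3/2}}{(n+2)^2}+d\sum_{l=0}^n|a_l|\Delta_l.$$

Choose $n=\lceil c_1d/(2\log3)\rceil$. The second term is then at most $Cd^{-1/2}$. The third has expectation at most $Cd\,e^{-c_1d/2}$, so by Markov's inequality it exceeds $d^{-1/2}$ with probability at most $Ce^{-cd}$.

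This proves the first claim, and the second for large $d$. The finitely many remaining dimensions are covered by Corollary 2, after enlarging $C$. □

## 6 Partitions into rotated cubes

If we fix $f$ before letting the mesh go to zero, then the constant in Theorem 2 is sharp in every dimension.

**Theorem 6.** *For each $d\ge2$ and $\epsilon>0$ there is a partition of finite mesh of $\mathbb R^d$ into cubes, of various sizes and orientations, such that*

$$\limsup_{h\to0}|P_hf|_{BV}\le(\lambda_d+\epsilon)|f|_{BV}\qquad\text{for all }f\in BV.$$

We use patches of differently rotated grids. Such patches appear in [2], where the orientation is chosen according to the function. Here one partition must serve all functions, including those whose gradient lives on a hypersurface. So we arrange that every segment of length one meets all orientations in almost equal proportions. The first lemma explains why segments suffice.

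**Lemma 7.** *Let $g$ be a continuous $\mathbb Z^d$-periodic function such that $\int_0^1g(x+s\tau)\,ds\le a$ for all $x$ and all unit vectors $\tau$. If $f\in BV$, $Df=\nu\mu$, and $0\le\varphi\in L_1(\mu)$, then*

$$\limsup_{h\to0}\int g(x/h)\varphi\,d\mu\le a\int\varphi\,d\mu.$$

*Proof.* Mollification preserves the hypothesis and approximates $g$ uniformly, so we may assume that $g$ is smooth. Fix orthogonal unit vectors $e,\tau$ and put $G(x)=\int_0^1(1-s)g(x+s\tau)\,ds$. Integration by parts gives

$$g(x)=\int_0^1g(x+s\tau)\,ds-\partial_\tau G(x)\le a-\partial_\tau G(x).$$

First let $0\le\varphi\in C_c^\infty$. Testing the identity $\partial_\tau\partial_ef=\partial_e\partial_\tau f$ with $h\varphi(x)G(x/h)$ we get

$$\int\varphi\,(\partial_\tau G)(x/h)\,\langle\nu,e\rangle\,d\mu=\int\varphi\,(\partial_eG)(x/h)\,\langle\nu,\tau\rangle\,d\mu+O(h).$$

Both $|1-\langle\nu,e\rangle|$ and $|\langle\nu,\tau\rangle|$ are at most $|\nu-e|$, and $\|\nabla G\|_\infty\le\frac12\|\nabla g\|_\infty$. Therefore

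$$\limsup_{h\to0}\int g(x/h)\varphi\,d\mu\le a\int\varphi\,d\mu+\|\nabla g\|_\infty\int\varphi\,|\nu-e|\,d\mu.\tag{15}$$

By density (15) holds for all non-negative $\varphi\in L_1(\mu)$. Now split the sphere into finitely many Borel sets $S_l$ of diameter at most $\eta$. Apply (15) to $\varphi\mathbf 1_{\{\nu\in S_l\}}$ with $e\in S_l$, sum over $l$, and let $\eta\to0$. □

**Lemma 8.** *Let $q_A(x)=A\operatorname{dist}(x,\mathbb Z^d)^2$ and let $\psi$ be a continuous 1-periodic function on $\mathbb R$. Then*

$$\lim_{A\to\infty}\int_0^1\psi\big(q_A(x+s\tau)\big)\,ds=\int_0^1\psi$$

*uniformly in $x\in\mathbb R^d$ and $\tau\in S^{d-1}$.*

*Proof.* It suffices to consider $\psi(t)=e^{2\pi imt}$ with $m\ne0$. The interval $[0,1]$ splits into at most $d+1$ intervals, on each of which $q_A(x+s\tau)$ is a quadratic polynomial in $s$ with leading coefficient $A$. By van der Corput's lemma the integral over each of them is $O(A^{-1/2})$. □

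*Proof of Theorem 6.* The mean of $\sum_l|\langle\xi,Ue_l\rangle|$ over all orthogonal matrices $U$ equals $\lambda_d|\xi|$. So there are $U_1,\dots,U_M$ such that the norms $N_i(\xi)=\sum_l|\langle\xi,U_ie_l\rangle|$ satisfy

$$\frac1M\sum_{i=1}^MN_i(\xi)\le(\lambda_d+\epsilon)|\xi|.\tag{16}$$

Let $T$ be the constant (4) for the cube and put $N_0(\xi)=T|\xi|$. Choose continuous 1-periodic functions $\psi_i\ge0$ such that

- for $i=1,\dots,M$ we have $\psi_i\ge1$ on $[\frac{i-1}M,\frac iM]$ and $\int_0^1\psi_i<a_i:=(1+\epsilon)/M$;
- $\psi_0\ge1$ on a neighborhood of $\frac1M\mathbb Z$ and $\int_0^1\psi_0<a_0:=\epsilon/T$.

By Lemma 8 we can fix $A$ so that each $g_i=\psi_i\circ q_A$ satisfies the hypothesis of Lemma 7 with $a=a_i$.

For $i=1,\dots,M$ define disjoint open sets

$$G_i=\big\{x:q_A(x)\in(\tfrac{i-1}M,\tfrac iM)+\mathbb Z\big\}.$$

Let $Z$ be the set of points within distance $2\sqrt d\,\delta$ of the complement of $\bigcup G_i$. Since $q_A$ is Lipschitz, we can fix $\delta>0$ so small that $g_0\ge1$ on $Z$.

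Call an open cube of the grid $\delta U_i\mathbb Z^d$ *regular* if it lies in $G_i$. Our partition consists of all regular cubes, together with dyadic cubes of side at most $\delta$ which fill the complement of their closures. Call a face *paired* if it is shared by two regular cubes of the same grid. Every cube of the partition which has an unpaired face lies in $Z$.

Let $f\in W^{1,1}$ be smooth and apply (5), whose first term now vanishes. By (4) the unpaired faces contribute at most

$$T\int_Z|\nabla f|\le\int g_0N_0(\nabla f).$$

On a paired face $F$ between $Q$ and $Q'=Q+\delta n$, the two terms of (5) add up to a measure of mass

$$\delta^{d-1}|f_{Q'}-f_Q|\le\int_{Q\cup Q'}\Big(1-\frac{\operatorname{dist}(x,F)}\delta\Big)|\partial_nf|\,dx.$$

On a given cube the weights coming from two opposite faces add up to one. So the paired faces of the $i$-th grid contribute at most $\int_{G_i}N_i(\nabla f)\le\int g_iN_i(\nabla f)$. Altogether

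$$|Pf|_{BV}\le\sum_{i=0}^M\int g_i\,N_i(\nabla f)\,dx.$$

The $N_i$ are convex and the $g_i$ are uniformly continuous. So mollification and semicontinuity extend this estimate to $BV$. After a dilation it becomes

$$|P_hf|_{BV}\le\sum_{i=0}^M\int g_i(x/h)\,N_i(\nu)\,d\mu.$$

Lemma 7 with $\varphi=N_i(\nu)$, together with (16), gives

$$\limsup_{h\to0}|P_hf|_{BV}\le\big((1+\epsilon)(\lambda_d+\epsilon)+\epsilon\big)|f|_{BV}.$$

Since $\epsilon$ is arbitrary, the theorem follows. □

## 7 Families of convex sets

In [18] the sets $K_j$ are selected according to the function, so one needs a bound for a whole class of families. For a bounded open convex set $K$, let $\beta(K)$ be the supremum of the norms of the projections (1) over all disjoint families of homothetic copies of $K$.

The sharp constant in (4) for the ball was found by Cianchi, Ferone, Nitsch and Trombetti [7]. It equals

$$T(B_1)=\frac{d\,\omega_d}{2\omega_{d-1}}=\frac d{\lambda_d}.\tag{17}$$

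The same authors used cuts by hyperplanes in [6] to show that balls minimize trace constants, and we borrow this idea.

**Theorem 7.** *For every bounded open convex set $K\subset\mathbb R^d$, $d\ge2$, we have $\beta(K)\ge d/\lambda_d$. Equality holds if $K$ is a ball. If $K$ is a cube, then $\beta(K)\ge d$.*

*Proof.* The upper estimate for the ball follows from Lemma 1 and (17).

Let $H$ be a hyperplane which bisects the volume of $K$, and put

$$r=\frac{\mathcal H(\partial K)}{2\,\mathcal H(K\cap H)}.$$

For the cube we can choose $H$ with $r=d$. In general, Cauchy's formula says that the mean area of the orthogonal projections of $K$ onto hyperplanes is $\frac{\lambda_d}{2d}\mathcal H(\partial K)$. A section is not larger than the projection onto a parallel hyperplane, so we can choose $H$ with $r\ge d/\lambda_d$. It remains to show that $\beta(K)\ge r$.

Let $f$ be the indicator function of a right circular cylinder of radius $1$ and height $\eta$, with bases parallel to $H$. Then $|f|_{BV}=2\omega_{d-1}+O(\eta)$. We choose finitely many homothetic copies $K_j$ of $K$, with disjoint closures, such that

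- each $K_j$ is bisected by one base, and its closure meets no other part of the boundary of the cylinder;
- the $K_j$ cover the bases except for a set of measure at most $\eta$.

This is the usual Vitali exhaustion. At each step the uncovered part of the bases is relatively open up to a null set, and a fixed fraction of it can be covered by sufficiently small copies disjoint from the previous ones.

Now $Pf=\frac12$ on each $K_j$, while just outside $K_j$ it takes only the values $0$ and $1$. Hence

$$|Pf|_{BV}\ge\frac12\sum_j\mathcal H(\partial K_j)\ge r\,(2\omega_{d-1}-\eta).$$

Letting $\eta\to0$ we get $\beta(K)\ge r$. □

Since $d/\lambda_d\sim\sqrt{\pi d/2}$, Theorems 5 and 7 show that in high dimension a bound valid for all families of one convex shape exceeds the norm of the best single partition by a factor of at least $\pi/2-o(1)$. For cubes this factor is at least of order $\sqrt d$.
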